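# The Price of Risk Aversion in Loss Aggregation and an Insured Aggregating Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner who is averse to large losses can aggregate them by a quasi-sum with a convex generator, for instance by a $p$-norm. The known guarantee of constant regret for quasi-sums requires the distorted loss to be mixable. We show that this fails for the log-loss whenever $1<p<\infty$, and we ask by how much the learner's aggregated loss must then exceed that of the best expert. In the worst case over all convex generators and all $1$-mixable games, the answer for $n$ experts and $T$ rounds is exactly $\ln(1+(n-1)T)$. For the log-loss on $K\ge n$ outcomes in the $p$-norm it is, to first order,
$$\ln n+\min\Big\{\tfrac1p\ln T,\ \big(1-\tfrac1p\big)\ln\ln(KT)\Big\}.$$
Thus two experts, two outcomes and the Euclidean norm give regret $(\frac12+o(1))\ln\ln T$. We also find the order of the regret for every convex generator that satisfies a doubling condition.

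## 1. Introduction

In learning under expert advice, losses are usually summed. For a mixable loss, the Aggregating Algorithm (AA) of Vovk (1990) then stays within a constant of the best of $n$ experts. Cabrera Pacheco, Derr and Williamson (2024) replaced the sum by the quasi-sums
$$\mathbf Q^u(x_1,\dots,x_T)=u^{-1}\Big(\sum_{t=1}^T u(x_t)\Big),$$
which they derived from axioms. They read convexity of the generator $u$ as aversion to extreme losses. Their algorithm (AA-QS) has a time-independent guarantee if the distorted loss $u\circ\lambda$ is mixable. Their experiments use the log-loss in the $2$-norm and the $10$-norm, and they note that mixability is not assured there.

This suggests a question. *A game is mixable, and the learner becomes risk averse. By how much must its aggregated loss now exceed that of the best expert?* For the sum, $\ln n$ suffices in a $1$-mixable game. The same is true for the maximum, by uniform weights. One might expect $\ln n$ for the $p$-norms in between, but this is false for each of them.

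First, we give a simple algorithm with regret at most $\ln(1+(n-1)T)$ for every convex generator and every $1$-mixable game (Theorem 4.2). This bound is exact (Theorem 6.1). Its growth comes from not knowing the best expert's aggregated loss in advance: with that knowledge, $\ln n$ is attainable again (Theorem 4.3).

Second, we introduce the Insured Aggregating Algorithm. Together with matching lower bounds, it determines the minimax regret of the log-loss in the $p$-norm, including the leading constants (Theorem 6.3). For fixed numbers of experts and outcomes, this regret is
$$\big(1-\tfrac1p+o(1)\big)\ln\ln T .$$
AA-QS with smoothed experts gives a bound of order $(\ln T)^{1-1/p}$, which is exponentially larger. No learner can improve that order within the form of guarantee used for AA-QS (Corollary 7.2).

Finally, we determine the order of the regret for doubling generators (Theorem 6.4). Among them, the regret is bounded in time exactly when $u$ grows linearly (Corollary 7.1).

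To our knowledge these questions have not been studied. Non-additive criteria appear in Even-Dar et al. (2006), who rule out vanishing regret for mean–variance and the Sharpe ratio, in Even-Dar et al. (2009), whose norms act across experts, and in the general framework of Rakhlin et al. (2011). Kalnishkan and Vyugin (2008) treat sums of non-mixable losses. Closest in technique are Chernov and Zhdanov (2010), who obtain regret $\ln n$ for discounted losses when each discount is announced before the prediction. A convex quasi-sum acts like a discount that depends on the outcome. Methods for losses of unknown scale (Cutkosky, 2019; Mhammedi et al., 2019) face a similar difficulty. Their bounds contain the range of the one-round regrets, which is of order $\ln T$ for the smoothed log-loss.

## 2. A simple introduction to the price of risk aversion

We begin with an informal example, which Lemma 6.2 makes precise. Two experts forecast storms, and log-losses are aggregated by the Euclidean norm. The first expert says that a storm is impossible. The second gives it a small probability $\beta=e^{-x}$ every day.

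After $x/\beta^2$ days without a storm, the first expert has aggregated loss $0$ and the second about $\sqrt x$. Suppose a storm now arrives. The second expert becomes the best, with aggregated loss about $\sqrt{x^2+x}\le x+\frac12$. One large loss has all but erased its poor record.

A learner with regret at most $R$ must therefore give the storm a probability of order $\beta e^{-R}$ on each of these days. If the storm never comes, this costs an aggregated loss of order $e^{-R}\sqrt x$, which must again be at most $R$. Hence $R$ is at least about $\frac12\ln x$, and a horizon $T$ allows $x$ to be of order $\ln T$.

The example also suggests an algorithm. The learner should mostly follow the currently best experts. As insurance, it should keep a small weight on every expert whom a single large loss could put in the lead.

## 3. Mixable games and convex quasi-sums

A game consists of a sample space $\Omega$, a decision space $\Gamma$ and a loss function $\lambda\colon\Omega\times\Gamma\to[0,\infty]$. There are $n\ge2$ experts. In each round $t=1,\dots,T$:

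1. The experts announce their predictions.
2. The learner announces its prediction.
3. Nature chooses an outcome. Expert $i$ incurs the loss $x_{i,t}$ and the learner incurs $\ell_t$.

The game is *$\eta$-mixable* if, for all predictions of the experts and every probability vector $w$, the learner has a prediction such that, for every outcome,
$$\sum_i w_i\,e^{-\eta x_{i,t}}\le e^{-\eta\ell_t}. \tag{1}$$
We call this *predicting with weights $w$*. The log-loss $\lambda_{\ln}(\omega,\gamma)=-\ln\gamma(\omega)$ is $1$-mixable, by averaging the experts' distributions.

All games below are $1$-mixable. For general $\eta$, apply the results to the loss $\eta\lambda$ and the generator $u(\cdot/\eta)$, and divide the regret by $\eta$.

**Definition 3.1 (Convex Generator).** A *convex generator* is a convex, strictly increasing function $u\colon[0,\infty)\to[0,\infty)$ with $u(0)=0$. We write $u'$ for its right derivative, put $u(\infty)=\infty$, and define
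$$x\oplus y=u^{-1}(u(x)+u(y)).$$
We call $u$ *doubling* if, for some $\kappa$, we have $xu'(x)\le\kappa u(x)$ for all $x>0$.

Multiplying $u$ by a constant does not change $\oplus$. We therefore assume $u(1)=1$, except when naming examples. This gives $u'(1)\ge1$. For $u(x)=x^p$ we always take $1<p<\infty$ and $q=p/(p-1)$. Since the increments of $u$ are nondecreasing and $x\le x\oplus y$,
$$(x+d)\oplus y\le (x\oplus y)+d\qquad(d\ge0). \tag{2}$$

The aggregated losses are
$$L_t=\ell_1\oplus\dots\oplus\ell_t,\qquad S_{i,t}=x_{i,1}\oplus\dots\oplus x_{i,t},\qquad S_t^*=\min_i S_{i,t}.$$
The *regret* is $L_T-S^*_T$. We consider only plays with $S_T^*<\infty$. Within one round we drop the index $t$ and mark values after the round by a prime, so that $L'=L\oplus\ell$ and $S_i'=S_i\oplus x_i$.

**Lemma 3.2 (Distorting a Mixture).** *Let $w$ be a probability vector and let $y=-\ln\sum_i w_ie^{-x_i}$ be finite. If $M>0$ and $M\ge u'(y)$, then*
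$$\sum_i w_ie^{-u(x_i)/M}\le e^{-u(y)/M}.$$

*Proof.* Put $\theta=u'(y)/M\le1$. Convexity gives
$$e^{(u(y)-u(x_i))/M}\le e^{\theta(y-x_i)}\le1-\theta+\theta e^{y-x_i}$$
for finite $x_i$, and the outer inequality also holds for $x_i=\infty$. Average with the weights $w$. ∎

Suppose all the experts' losses are at most $B$, and put $M=u'(B)$. Predict with the AA-QS weights $w_i\propto e^{-u(S_i)/M}$. By Lemma 3.2, each round multiplies $\sum_ie^{-u(S_i)/M}$ by at most $e^{-u(\ell)/M}$. Hence
$$u(L_T)\le u(S_T^*)+u'(B)\ln n. \tag{3}$$
This is the bound of Cabrera Pacheco et al. (2024) with learning rate $1/u'(B)$. It is our baseline.

## 4. An Aggregating Algorithm for all convex quasi-sums

By (1) and Jensen's inequality, every probability vector $v$ on the experts satisfies
$$\ell\le \mathbb E_v x_i+\mathrm{KL}(v\|w). \tag{4}$$
The operation $\oplus$ need not be jointly convex. The next lemma lets us combine it with (4) nevertheless.

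**Lemma 4.1 (Splitting an Allowance).** *Let $X,Y\ge0$ be random variables with $X\oplus Y\le\mu<\infty$. Let $d_1,d_2\ge0$ satisfy $d_1+d_2\le\mu-\mathbb E[X\oplus Y]$. Then*
$$(\mathbb EX+d_1)\oplus(\mathbb EY+d_2)\le\mu .$$
*The conclusion is strict if the condition on $d_1+d_2$ is strict.*

*Proof.* Let $D=\mu-(X\oplus Y)\ge0$. Choose $\theta\in[0,1]$ with $d_1\le\theta\,\mathbb ED$ and $d_2\le(1-\theta)\mathbb ED$. Two applications of (2) give
$$u(X+\theta D)+u(Y+(1-\theta)D)\le u(\mu).$$
Take expectations and use Jensen's inequality. In the strict case, apply the result with a slightly larger $d_1$. ∎

> **Algorithm 1 (AA for Convex Quasi-Sums).** In every round, predict with the weights $w_i=e^{(L-S_i)^+}/Z$, where $Z=\sum_je^{(L-S_j)^+}$ and $r^+=\max\{r,0\}$.

**Theorem 4.2 (Universal Bound).** *For every convex generator and every $T$, Algorithm 1 guarantees*
$$L_T-S_T^*\le\ln\big(1+(n-1)T\big).$$

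*Proof.* All weights are positive, so the learner's losses are finite. Fix a round, and let
$$I=\{i:S_i'<L'\},\qquad W=\sum_{i\in I}e^{L'-S_i'}.$$
We claim that $W\le Z$. Suppose instead that $W>Z$. Put $v_i=e^{L'-S_i'}/W$ on $I$, and
$$d_1=\mathbb E_v(L-S_i)^+,\qquad d_2=\mathrm{KL}(v\|w).$$
The definitions of $v$ and $w$ give
$$d_1+d_2=L'-\mathbb E_vS_i'+\ln(Z/W)<L'-\mathbb E_v[S_i\oplus x_i].$$
We have $L\le\mathbb E_vS_i+d_1$, and $\ell\le\mathbb E_vx_i+d_2$ by (4). Lemma 4.1 with $\mu=L'$ now yields $L\oplus\ell<L'$, a contradiction.

If $I$ is nonempty, then $Z'=W+n-|I|\le Z+n-1$. If $I$ is empty, then $Z'=n\le Z$. Initially $Z=n$, so $Z\le1+(n-1)T$ before round $T$. The claim for round $T$ proves the theorem. ∎

The dependence on $T$ disappears if the learner is told which value to compete with.

**Theorem 4.3 (Known Budget).** *For every convex generator and every $s\ge0$, some learner guarantees $L_T\le s+\ln n$ whenever $S_T^*\le s$.*

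*Proof.* Let $I=\{i:S_i\le s\}$. For $i\in I$ define the remaining budget $h_i$ by $S_i\oplus h_i=s$. Put $\mu=\ln\sum_{i\in I}e^{h_i}$ and predict with $w_i=e^{h_i-\mu}$ on $I$.

After the round, put $v_i=e^{h_i'-\mu'}$ on $I'\subseteq I$. On this set, $x_i\oplus h_i'=h_i\le\mu$. Let $d_1=\mathrm{KL}(v\|w)$ and let $d_2$ be the entropy of $v$. Then
$$\ell\le\mathbb E_vx_i+d_1,\qquad \mu'=\mathbb E_vh_i'+d_2,\qquad d_1+d_2=\mu-\mathbb E_vh_i .$$
Lemma 4.1 gives $\ell\oplus\mu'\le\mu$. Thus $L\oplus\mu$ never increases, and its initial value is $s+\ln n$. ∎

## 5. The Insured Aggregating Algorithm

Algorithm 1 never stops insuring any expert. If the experts' losses are bounded, the insurance can be restricted to those who are not too far behind. We use the AA-QS weights to select them.

### 5.1 Quasi-sums as discounting

We compare two aggregated losses by a *gauge* $\varrho(L,S)$. One analysis covers the following two choices, each with an auxiliary function $G$ and constants $\sigma,c$.

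| | Generator | $G(L)$ | $\varrho(L,S)$ | $\sigma$ | $c$ |
|---|---|---|---|---|---|
| Norm gauge | $x^p$ | $u'(L)$ | $L-S$ | $1/p$ | $6q$ |
| General gauge | any convex $u$ | $2u'(\max\{L,1\})$ | $\dfrac{u(L)-u(S)}{G(L)}$ | $1$ | $6$ |

Both gauges decrease in $S$ and vanish at $S=L$. For each round define
$$a=\frac{G(L)}{G(L')}\in[0,1],\qquad b=\frac{u'(\ell)}{G(L')}\in[0,1],$$
with $(a,b)=(1,0)$ if $G(L')=0$. The round is *calm* if $b\le a$, and a *jump* otherwise.

**Lemma 5.1 (Properties of the Gauges).** *For all finite $S,x,d\ge0$:*

- **(G1)** $\varrho(L',S\oplus x)\le a\,\varrho(L,S)+b(\ell-x)$.
- **(G2)** *In a jump,* $(1-a)c\ge3$.
- **(G3)** $u(L)-u(S)\le G(L)\varrho(L,S)$.
- **(G4)** *If $u(S)\le u(L)+d$, then* $\varrho(L,S)\ge-d^{\sigma}$.

*Proof.* For the norm gauge, $aL+b\ell=L'$ and $a^q+b^q=1$. Hölder's inequality gives $aS+bx\le S\oplus x$, which proves (G1). In a jump, $a\le2^{-1/q}\le1-\frac1{2q}$, which proves (G2). Property (G3) is convexity of $u$. Property (G4) follows from $(L^p+d)^{1/p}\le L+d^{1/p}$.

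For the general gauge, (G1) follows from $u(\ell)-u(x)\le u'(\ell)(\ell-x)$. Since $\ell\le L'$, we have $b\le\frac12$, which gives (G2). Property (G3) is an equality, and (G4) follows from $G\ge2$. ∎

Thus each round discounts the past regret by a factor $a$, which the learner finds out only afterwards.

### 5.2 Fast and slow weights

> **Algorithm 2 (Insured Aggregating Algorithm).**
> **Data:** a gauge and parameters $\varepsilon_t\in(0,1]$, $M_t\in(0,\infty]$. In round $t$:
>
> 1. Put $r_i=\varrho(L,S_i)$ and form the normalized *fast* weights $w_i^{\mathrm f}\propto e^{r_i}$.
> 2. Form the normalized *slow* weights $w_i^{\mathrm s}\propto e^{-u(S_i)/M_t}$. For $M_t=\infty$ they are uniform.
> 3. Predict with the weights $w=(w^{\mathrm f}+\varepsilon_tw^{\mathrm s})/(1+\varepsilon_t)$.

A floor under the weights is familiar from Fixed Share (Herbster and Warmuth, 1998). Very unequal mixtures of two learners were used by Sani et al. (2014).

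We write
$$\rho=\ln\Big(\frac1n\sum_ie^{r_i}\Big),\qquad z_i=e^{\ell-x_i},\qquad z^{\mathrm f}=\sum_iw_i^{\mathrm f}z_i,\qquad z^{\mathrm s}=\sum_iw_i^{\mathrm s}z_i .$$
Then $r^*:=\max_ir_i\le\rho+\ln n$. Inequality (1) says that $\sum_iw_iz_i\le1$, that is,
$$z^{\mathrm f}+\varepsilon z^{\mathrm s}\le1+\varepsilon. \tag{5}$$

**Lemma 5.2 (One Round).**

*(a) In a calm round, $\rho'\le a\rho+b\ln z^{\mathrm f}$.*

*(b) In any round, let $F\ge0$, and let $I$ be a set of experts with $S_i'<\infty$ and $w_i\ge e^{-F}/n$. Then*
$$\frac1n\sum_{i\in I}e^{r_i'}\le\exp\big(a\rho+(1-a)F+b\varepsilon\big).$$

*Proof.* Experts with $S_i'=\infty$ contribute nothing to $\rho'$. For the others, (G1) gives $e^{r_i'}\le e^{ar_i}z_i^b$.

(a) Here $a>0$. Jensen's inequality for the exponents $a\le1$ and $b/a\le1$ gives
$$e^{\rho'}\le\Big(\frac1n\sum_ie^{r_i}z_i^{b/a}\Big)^a=e^{a\rho}\Big(\sum_iw_i^{\mathrm f}z_i^{b/a}\Big)^a\le e^{a\rho}(z^{\mathrm f})^b.$$

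(b) For $i\in I$ we have both $nw_i\ge e^{r_i-\rho-\varepsilon}$ and $nw_i\ge e^{-F}$. Take the geometric mean of these bounds with exponents $a$ and $1-a$. Since $\sum_iw_iz_i\le1$, we obtain
$$\frac1n\sum_{i\in I}e^{a(r_i-\rho)}z_i\le e^{a\varepsilon+(1-a)F}.$$
Jensen's inequality also gives $\frac1n\sum_{i\in I}e^{a(r_i-\rho)}\le1$. Hölder's inequality with weights $b$ and $1-b$ now yields
$$\frac1n\sum_{i\in I}e^{a(r_i-\rho)}z_i^b\le e^{b(a\varepsilon+(1-a)F)}\le e^{b\varepsilon+(1-a)F}.\qquad∎$$

The use of Jensen's inequality to absorb the discount $a$ follows Chernov and Zhdanov (2010).

### 5.3 Regret bounds

**Theorem 5.3 (Unbounded Losses in the $p$-Norm).** *With the norm gauge, $M_t=\infty$ and $\varepsilon_t=T^{-1/p}$, Algorithm 2 guarantees*
$$L_T-S_T^*\le\ln n+\ln(1+T^{1/p})+1 .$$

*Proof.* Apply Lemma 5.2(b) with $F=\ln(1+1/\varepsilon)$ to all experts with $S_i'<\infty$. By Hölder's inequality,
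$$\rho'-F\le a(\rho-F)+b\varepsilon\le(\rho-F)^+\oplus\varepsilon .$$
Initially $\rho=0$. After $T$ rounds, therefore, $\rho\le F+\varepsilon T^{1/p}=F+1$. ∎

**Theorem 5.4 (Bounded Losses).** *Suppose the experts' losses in round $t$ are at most $B_t$, for known $1\le B_1\le B_2\le\cdots$. For either gauge, put*
$$N_t=n\,u'(B_t)^\sigma,\quad \Lambda_t=4\ln N_t+2c+20,\quad M_t=\Lambda_tu'(B_t),\quad \varepsilon_t=\frac1{\Lambda_t^2\,u'(B_t)^\sigma}.$$
*Then, for all $T$, Algorithm 2 guarantees*
$$\varrho(L_T,S_T^*)\le\ln N_T+2\ln\Lambda_T+c+3 .$$

*Proof.* Let $F=\ln(2/\varepsilon)$ and $H=F+c+1$. The parameters satisfy
$$\varepsilon(M\ln n)^\sigma\le1,\qquad \varepsilon\ln(2n)\le1,\qquad \varepsilon F\le1,\qquad 2\ln n+F+H+2\le\Lambda. \tag{6}$$
The first two inequalities follow from $\ln(2n)\le\Lambda$, and the third from $\varepsilon\ln(2/\varepsilon)\le2/e$. The left side of the fourth equals $2\ln N+4\ln\Lambda+c+3+2\ln2$. It is at most $\Lambda$ because $4\ln\Lambda\le\Lambda/2+5$.

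Define $V$ by
$$u(V)=-M\ln\Big(\frac1n\sum_ie^{-u(S_i)/M}\Big).$$
This is the aggregated loss of the pseudo-algorithm behind AA-QS. It satisfies $u(S^*)\le u(V)\le u(S^*)+M\ln n$. Put
$$k=\varrho(L,V)\le r^*,\qquad \Psi=\rho+\varepsilon k .$$
Initially $\Psi=0$. We show that $\Psi\le H$ at all times.

*Step 1: the invariant bounds the regret.* If $L\le S^*$, then $r^*$, $\rho$, $k$ and $\Psi$ are all nonpositive. If $L>S^*$, then (G4) and (6) give $\varepsilon k\ge-1$. In both cases $\Psi\le H$ implies
$$r^*\le\ln n+H+1. \tag{7}$$
Substituting the value of $H$ gives the bound of the theorem.

*Step 2: changing the parameters preserves the invariant.* By Step 1 we may assume $L>S^*$. Lowering $\varepsilon$ to $\tilde\varepsilon$ increases $\Psi$ by
$$(1-\tilde\varepsilon/\varepsilon)(-\varepsilon k)\le1-\tilde\varepsilon/\varepsilon\le\ln(\varepsilon/\tilde\varepsilon),$$
and the right side is the increase of $H$. Raising $M$ afterwards can only increase $V$, by the power mean inequality, so it does not increase $\Psi$.

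*Step 3: the change of $k$.* Now fix the parameters and play one round. Let $y=-\ln\sum_iw_i^{\mathrm s}e^{-x_i}$. Then $y\le B$ and $\ell-y=\ln z^{\mathrm s}$. By Lemma 3.2,
$$e^{-(u(V')-u(V))/M}=\sum_iw_i^{\mathrm s}e^{-u(x_i)/M}\le e^{-u(y)/M}.$$
Thus $V'\ge V\oplus y$, and (G1) gives
$$k'\le ak+b\ln z^{\mathrm s}. \tag{8}$$

*Step 4: calm rounds.* From (5) and $\ln z\le z-1$ we get $\ln z^{\mathrm f}+\varepsilon\ln z^{\mathrm s}\le0$. Lemma 5.2(a) and (8) therefore give $\Psi'\le a\Psi\le H$.

*Step 5: jumps.* Put $g=u'(\ell)$. Since $b>a$ and $\ell\le B$, we have $G(L)<g\le M/\Lambda$. Let
$$\Delta_i=u(S_i)-u(S^*),\qquad I=\{i:\Delta_i\le M\}.$$
The slow weights ensure $w_i\ge e^{-F-\Delta_i/M}/n$. Since $w_iz_i\le1$, it follows that
$$\ell-x_i\le F+\ln n+\Delta_i/M .$$
By (G3) and (7), we also have $u(L)-u(S^*)\le g(\ln n+H+1)$. For $i\notin I$, these bounds and (6) give
$$\begin{aligned}
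u(L')-u(S_i')&\le u(L)-u(S^*)-\Delta_i+g(\ell-x_i)\\
&\le g\big(\Lambda-1+\Delta_i/M\big)-\Delta_i\\
&\le g\Lambda\Delta_i/M-\Delta_i\le0 .
\end{aligned}$$
So $r_i'\le0$ outside $I$. On $I$ we have $w_i\ge e^{-F-1}/n$, and Lemma 5.2(b) yields
$$e^{\rho'}\le1+e^A,\qquad A=a\rho+(1-a)(F+1)+\varepsilon .$$

If $A\le0$, then $\rho'\le\ln2$ and $k'\le\rho'+\ln n\le\ln(2n)$. By (6), $\Psi'\le2\le H$.

If $A>0$, then $\rho'\le A+\ln2$. By (5), $\ln z^{\mathrm s}\le F$. Using (8), (6) and (G2), we conclude that
$$\Psi'\le a\Psi+(1-a)(F+1)+\varepsilon+\ln2+\varepsilon F\le H-(1-a)c+3\le H.\qquad∎$$

**Corollary 5.5 (Log-Loss).** *Consider the log-loss on $K\ge2$ outcomes. There are learners, not depending on $T$, with the following guarantees.*

*(a) In the $p$-norm, with $N=n(\ln KT)^{1/q}$,*
$$L_T-S_T^*\le\ln N+2\ln\ln(3N)+O_p(1).$$

*(b) For a doubling generator, with $\ln^+=\max\{\ln,0\}$,*
$$L_T-S_T^*\le O_\kappa\big(\ln n+\ln^+u'(\ln KT)\big).$$

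*Proof.* In round $t$, smooth each expert's distribution $\xi$ to $(t^2\xi+1/K)/(t^2+1)$. This increases its loss by at most $t^{-2}$. By (2), it increases the aggregated loss by less than $2$. The smoothed losses are at most
$$B_t=\ln\big(K(t^2+1)\big)\in[1,\,2\ln Kt].$$
Apply Theorem 5.4 to the smoothed experts.

For (a), use the norm gauge and $u'(B_T)^{1/p}\le4(\ln KT)^{1/q}$.

For (b), use the general gauge. If $L<1$ or $L<S^*$, then $L-S^*<1$. Otherwise convexity and the doubling condition give
$$2u'(L)\,\varrho(L,S^*)=u(L)-u(S^*)\ge(L-S^*)\frac{u(L)}L\ge(L-S^*)\frac{u'(L)}\kappa ,$$
so $L-S^*\le2\kappa\varrho(L,S^*)$. The doubling condition also says that $u(x)/x^\kappa$ is nonincreasing. Hence, for $0<\theta\le1$,
$$u(\theta x)\ge\theta^\kappa u(x),\qquad u'(\theta x)\ge\frac{\theta^{\kappa-1}}{\kappa}u'(x),\qquad u(x)\le e^{\kappa x}. \tag{9}$$
In particular $u'(B_T)=O_\kappa(u'(\ln KT))$. ∎

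## 6. Optimality for convex quasi-sums

Let $\mathbf R^u(n,K,T)$ be the minimax regret of the log-loss on $K\ge2$ outcomes. That is, it is the infimum of the numbers $R$ for which some learner guarantees $L_T-S_T^*\le R$.

### 6.1 The universal bound is exact

**Theorem 6.1 (Exact Price of Risk Aversion).** *Let $u$ be a convex generator with $u'(x)\to\infty$ and $u'(2x)/u'(x)\to1$, such as $x\ln(1+x)$. Then, for all $n$ and $T$,*
$$\sup_K\mathbf R^u(n,K,T)=\ln\big(1+(n-1)T\big).$$

*Proof.* The upper bound is Theorem 4.2. Put $E_t=1+(n-1)t$ and $R_0=\ln E_T$. Fix $\delta\in(0,1)$ and integers $J_1<\dots<J_T$, to be chosen below. Let $K=nJ_T$.

In each round the experts own disjoint blocks of outcomes. Each expert spreads mass $e^{-\delta}$ uniformly over its own block, and the remaining mass uniformly over the other blocks. Nature selects a block, and then the outcome in it to which the learner gave the least probability. The owner of that block is called the leader. In round $t$, a leader that has led continuously since round $s$ owns a block of size $J_s$. All other blocks have size $J_t$.

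In round $1$, nature selects a block with learner's mass at most $1/n=1/E_1$. In round $t>1$, it selects a non-leader's block with mass at most $1/E_t$, if there is one. Otherwise it selects the leader's block, whose mass is then at most
$$1-(n-1)/E_t=E_{t-1}/E_t .$$

Suppose the final leader has led since round $s$, and put $x=\ln J_s$. The masses of the blocks selected in rounds $s,\dots,T$ have product at most $1/E_T$. Hence $\sum_{t\ge s}(\ell_t-x)\ge R_0$. Let $y$ be the quasi-sum of $T-s+1$ copies of $x$. By (2), $x\le y\le Tx$. Convexity gives $u(L_T)\ge u(y)+u'(x)R_0$, and therefore
$$L_T\ge y+\frac{u'(x)}{u'(Tx+R_0)}\,R_0 .$$

Before round $s$, every expert satisfies $u(S_{i,s-1})\le C_s$ for a finite constant $C_s$ that does not depend on $J_s,\dots,J_T$. From round $s$ on, the final leader loses $x+\delta$ per round. By (2),
$$S_T^*\le u^{-1}\big(u(y)+C_s\big)+T\delta\le y+\frac{C_s}{u'(x)}+T\delta .$$
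Choose $J_1,J_2,\dots$ successively so large that, for each $s$ and $x=\ln J_s$,
$$\frac{C_s}{u'(x)}\le\delta,\qquad \frac{u'(x)}{u'(Tx+R_0)}\ge1-\delta .$$
The regret is then at least $(1-\delta)R_0-(T+1)\delta$. Let $\delta\to0$. ∎

This construction forces the learner to do well on every final time interval. Its accounting of masses is of the kind used for adaptive regret by Adamskiy et al. (2016).

### 6.2 The minimax regret on a given sample space

From now on we single out an outcome $0$. To *stop* a play means that, in all remaining rounds, every expert is certain of $0$ and nature chooses $0$. Stopping leaves the experts' aggregated losses unchanged and cannot lower the learner's.

**Lemma 6.2 (The Cost of Insurance).** *Let $2\le m\le\min\{n,K\}$, $0<\beta\le\frac12$ and $R\ge0$. Put*
$$J=\Big\lfloor\frac{K-1}{m-1}\Big\rfloor,\qquad x=\ln(J/\beta).$$
*Suppose a learner guarantees $L_T\le x+1+R$ whenever $S_T^*\le x+1$. Then there is a play with $S_T^*=0$ and*
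$$u(L_T)\ge\min\Big\{T,\frac{u'(x)}{u(2\beta)}\Big\}\;u\big((m-1)\beta e^{-R-1}\big). \tag{10}$$
*In particular, if a learner guarantees regret at most $R$, then $u(R)$ is at least the right side of (10).*

*Proof.* Take $m-1$ disjoint blocks of $J$ nonzero outcomes. Expert $j<m$ gives probability $1-\beta$ to $0$ and spreads $\beta$ uniformly over block $j$. The other experts are certain of $0$. Nature chooses $0$ for
$$\tau=\min\big\{T,\,1+\lfloor u'(x)/u(2\beta)\rfloor\big\}$$
rounds, and the play then stops. On this play $S_T^*=0$.

Suppose nature instead chose an outcome $\omega$ from block $j$ in some round $t\le\tau$, and the play then stopped. Since $-\ln(1-\beta)\le2\beta$, we would have
$$u(S_{j,T})\le(\tau-1)u(2\beta)+u(x)\le u'(x)+u(x)\le u(x+1).$$
The guarantee thus forces the learner to give $\omega$ probability at least $e^{-x-1-R}$ in round $t$. The nonzero outcomes together receive at least $(m-1)\beta e^{-R-1}$. The learner's loss on $0$ is at least this large in each of the first $\tau$ rounds, which gives (10). ∎

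**Theorem 6.3 (Minimax Regret in the $p$-Norm).** *Let $u(x)=x^p$, $m=\min\{n,K\}$ and*
$$W=\min\big\{T^{1/p},(\ln KT)^{1/q}\big\}.$$
*There is a constant $C_p$ such that, for all $n,K\ge2$ and $T\ge1$,*
$$\ln(mW)-2\ln\ln(3mW)-C_p\ \le\ \mathbf R^u(n,K,T)\ \le\ \ln(nW)+2\ln\ln(3nW)+C_p .$$
*In particular, if $n\le K$ or $n$ is fixed, then $\mathbf R^u(n,K,T)=(1+o(1))\ln(nW)$ as $nW\to\infty$.*

*Proof.* The upper bound is the better of Theorem 5.3 and Corollary 5.5(a).

Suppose a learner guarantees regret at most $R$. Taking $p$-th roots in Lemma 6.2 gives
$$Re^{R+1}\ge\frac{m-1}2\min\big\{2\beta T^{1/p},\,x^{1/q}\big\}.$$

If $T\le K$, take $\beta=\frac12$. Then $x=\ln(2J)\ge\max\{\ln2,\ln(K/m)\}$. Hence $\ln KT\le2(x+\ln m)\le2x\log_2(2m)$, and the minimum is at least $W/(2\log_2(2m))$.

If $T>K$, take $2\beta=T^{-1/(2p)}$. Then $x\ge\frac1{2p}\ln T$ and $2\beta T^{1/p}=T^{1/(2p)}\ge(\frac1{2p}\ln T)^{1/q}$. Since $\ln KT\le2\ln T$, the minimum is at least $W/(4p)$.

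In both cases $Re^R\ge c_p\,mW/\ln(2m)$ for some $c_p>0$. As $W\ge\ln2$, we have $2m\le3mW$. If $R\ge\ln(mW)$, we are done. Otherwise $e^R\ge c_p\,mW/\ln^2(3mW)$, which is the lower bound. ∎

Below, $\asymp_\kappa$ denotes equality up to positive factors that depend only on $\kappa$, and similarly for $\asymp_p$.

**Theorem 6.4 (Doubling Generators).** *For a doubling convex generator and $2\le n\le KT$,*
$$\mathbf R^u(n,K,T)\asymp_\kappa\ln n+\ln^+\min\big\{T,\ u'(\ln KT)\big\}.$$

*Proof.* The upper bound is the better of Theorem 4.2 and Corollary 5.5(b).

For the term $\ln n$, suppose only that a learner guarantees $L_T\le R$ whenever $S_T^*=0$. If $\min\{n,K\}$ experts are certain of different outcomes in round $1$, we obtain $R\ge\ln\min\{n,K\}\ge\ln2$.

Next let $\tau=\min\{n-1,T\}$. In round $t\le\tau$, let expert $t$ be certain of a nonzero outcome and all others certain of $0$. Nature chooses $0$, and the play stops after round $\tau$. In each round $t\le\tau$ the learner must give the nonzero outcome probability at least $e^{-R}$, because expert $t$ has no loss yet. Expert $n$ ends without loss, so (9) gives
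$$e^{\kappa R}\ge u(R)\ge\tau\,u(e^{-R})\ge\tau e^{-\kappa R}.$$
Since $n\le KT$ implies $n\le2\tau\min\{n,K\}$, we conclude that
$$\ln n\le(2+2\kappa)R. \tag{11}$$

For the second term, suppose the regret is at most $R$. Apply Lemma 6.2 with $m=2$ and $2\beta=T^{-1/(2\kappa)}$. Then $x\ge\frac1{2\kappa}\ln KT$, and $Tu(2\beta)\ge\sqrt T$ by (9). By (9) and (10), there is a play with $S_T^*=0$ and
$$u(L_T)\ge(2e^{R+1})^{-\kappa}\min\big\{\sqrt T,\,u'(x)\big\}. \tag{12}$$
The left side is at most $e^{\kappa R}$, and $u'(\ln KT)=O_\kappa(u'(x))$ by (9). Hence
$$\ln^+\min\{T,u'(\ln KT)\}\le4\kappa R+O_\kappa(1)=O_\kappa(R),$$
where the last step uses $R\ge\ln2$. ∎

For $p$-norms, the baseline (3) has the right order in the remaining range of $n$.

**Theorem 6.5 (Very Many Experts).** *Let $u(x)=x^p$ and $n\ge KT$. Let $j$ be the largest integer in $[1,T]$ with $(KT/j)^j\le n$. Then*
$$\mathbf R^u(n,K,T)\asymp_p j^{1/p}\ln(2KT/j).$$

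*Proof.* Put $B=\ln(2KT/j)$. If $j=T$, the uniform prediction gives the upper bound. If $j<T$, maximality of $j$ gives $\ln n\le2jB$. Mix each expert with the uniform distribution, giving the latter weight $j/(2T)$. The losses are then at most $B$. By Minkowski's inequality, each aggregated loss rises by at most $(j/T)T^{1/p}\le j^{1/p}$. By (3), the regret is at most
$$j^{1/p}+(pB^{p-1}\ln n)^{1/p}=O_p(j^{1/p}B).$$

For the lower bound, play $j$ phases of length $T_0=\lfloor T/j\rfloor$, and put $n_0=KT_0$. Index $n_0^j\le n$ of the experts by $\{1,\dots,n_0\}^j$, and let the others copy one of them. In phase $h$, each expert acts according to its $h$-th coordinate. By (11), each phase can be played so that one value of this coordinate incurs no loss, while the learner's aggregated loss in the phase is at least $(\ln n_0)/(3+2p)$. At the end one expert has no loss, and $L_T\ge j^{1/p}(\ln n_0)/(3+2p)$. Finally, $B\le3\ln n_0$. ∎

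## 7. How aggregation changes the regret

We can now say which risk-averse learners keep the time-independent regret of the AA.

**Corollary 7.1 (Constant Regret Requires Linear Growth).** *For a convex generator, the following are equivalent.*

*(a) $u'$ is bounded.*

*(b) For some $\eta>0$, the loss $u\circ\lambda_{\ln}$ is $\eta$-mixable for all $K$.*

*(c) $\mathbf R^u(2,K,T)$ is bounded in $K$ and $T$.*

*If $u$ is doubling, then (b) and (c) may be restricted to $K=2$.*

*Proof.* Lemma 3.2 with $M=\sup u'$ shows that (a) implies (b). Under (b), the AA gives $L_T\le S_T^*\oplus u^{-1}(\eta^{-1}\ln2)$, which implies (c) by (2).

Suppose that regret $R$ can be guaranteed for all $K$ and $T$, but $u'$ is unbounded. Apply Lemma 6.2 with $m=2$, $\beta=\frac12$ and $K\to\infty$. It gives $u(R)\ge T\,u(e^{-R-1}/2)$ for every $T$, which is impossible. For doubling $u$, Theorem 6.4 gives unbounded regret already for $K=2$. ∎

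In particular, no learning rate makes the log-loss mixable in the $2$-norm or the $10$-norm.

The guarantee of AA-QS has the form $L_T\le S_T^*\oplus C$. By (2), it implies regret at most $C$. The next result shows that the rate of Theorem 6.3 cannot be obtained from a guarantee of this form.

**Corollary 7.2 (The Limit of the Change of Variables).** *Fix $n,K\ge2$ and $u(x)=x^p$. For the log-loss, the smallest $C$ for which some learner guarantees $L_T\le S_T^*\oplus C$ is of order $(\ln T)^{1/q}$.*

*Proof.* The smoothing in Corollary 5.5 increases $u(x_{i,t})$ by at most $u'(B_T)t^{-2}$. By (3), the value $u(C)=u'(B_T)(\ln n+2)$ is therefore attainable.

Conversely, take $\beta$ and $x$ as in (12), with $\kappa=p$. If $u(C)\le u'(x)$, then $S_T^*\le x+1$ implies
$$u(L_T)\le u(x+1)+u'(x)\le u(x+2).$$
So Lemma 6.2 applies with $R=1$, and (12) gives $u(C)\ge(2e^2)^{-p}\min\{\sqrt T,u'(x)\}$. This also holds if $u(C)>u'(x)$. Since $x\ge\frac1{2p}\ln T$, the claim follows. ∎

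**Example 7.3 (Exponential Generator).** Let $u(x)=e^x-1$ and $n=K=2$. In Lemma 6.2 take $\beta=1/(2\sqrt T)$. Then $u'(x)=1/\beta$ and $u(2\beta)\le4\beta$, so the minimum in (10) equals $T$. Thus $e^R\ge T\beta e^{-R-1}$, which gives $R\ge\frac14\ln T-1$. For this generator, Algorithm 1 has the optimal order already with two outcomes.

The table collects the minimax regret of the log-loss for two experts as $T\to\infty$.

| Aggregation | Two outcomes | Supremum over $K$ |
|---|---|---|
| Sum | $\ln2$ | $\ln2$ |
| $u(x)=x\ln(1+x)$ | $\Theta(\ln\ln\ln T)$ | exactly $\ln(1+T)$ |
| $p$-norm, $1<p<\infty$ | $\sim(1-\frac1p)\ln\ln T$ | $\sim\frac1p\ln T$ |
| $u(x)=e^x-1$ | $\Theta(\ln T)$ | $\Theta(\ln T)$ |
| Maximum | $\ln2$ | $\ln2$ |

The sum and the maximum escape for different reasons. For the sum, a large loss does not erase the past, and the coefficient $1-\frac1p$ vanishes. For the maximum, the small costs of insurance do not accumulate, and the coefficient $\frac1p$ vanishes.

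## 8. Conclusion

Aggregating losses by a convex quasi-sum raises the worst-case regret of $1$-mixable games from $\ln n$ to exactly $\ln(1+(n-1)T)$. For the log-loss on a fixed sample space and a doubling generator, the price is of the much smaller order $\ln n+\ln^+ u'(\ln T)$. It is attained by following the currently best experts and using AA-QS as insurance.

For $p$-norms we have determined the order of the regret for all $n$, $K$ and $T$, and the leading constants when $n\le K$ or $n$ is fixed. We leave open the leading constants when $n>K$ grows, and the order for general non-doubling generators on a fixed sample space. Our arguments rely on convexity and do not cover risk-seeking learners.
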